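# Which learners work with fixed point label attribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A bidder in display advertising observes one reward per user and needs one value per display. The Fixed Point Label Attribution (FiPLA) algorithm of Bompaire, Désir and Heymann splits each reward in proportion to the current values, retrains a learner on the resulting labels, and repeats. It is meant to run with any learner, but its guarantee covers only the learner that returns the mean label of each display. We determine which learners can be used.

**Methodology/results:** Consider a locally Lipschitz, scale equivariant and calibrated learner, trained separately on any number of traffic segments. FiPLA is free of cycles if and only if this learner maximizes the Poisson likelihood over some class of valuations. This is a converse to the ascent theorem for the EM algorithm. For every other such learner, under a mild spectral condition, the valuations can be made to follow any prescribed vector field from an open set of initializations. A similar result holds for logistic regression, even when the true valuation is logistic. All the counterexamples have exactly additive mean rewards.

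**Managerial implications:** Calibration, clean data and damping do not make the attribution loop safe. The training loss does. A pipeline built on the log loss can be repaired by changing the weight of its negative examples.

**Keywords:** online advertising, attribution, EM algorithm, learning dynamics

## 1. Introduction

A demand side platform prices each display with a supervised model, but it is rewarded for whole user histories. Bompaire, Désir and Heymann (2020), henceforth BDH, identified the step that turns user rewards into display labels and called it label attribution. Their FiPLA algorithm places a loop around an existing pipeline. Each reward is divided among the user's displays in proportion to their predicted values, and the model is trained again.

Much of the appeal of this proposal is that the bidder keeps its learner. The algorithm accepts any learner, and the large-scale experiment of BDH uses regularized logistic regression. Their convergence result, however, concerns the *tabular* learner, which has one free parameter per display and history. A production system has to generalize across displays and cannot use that learner.

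*This paper characterizes the learners for which the loop is sound, and describes what can happen with the others.*

### 1.1. Connection to the EM algorithm

Proportional attribution is the E-step for a discrete variable observed through an arbitrary noisy channel. FiPLA is therefore an EM algorithm whose M-step has been handed to a black box. If the box maximizes the complete-data likelihood, the observed likelihood never decreases (Dempster, Laird and Rubin 1977).

Other boxes might still work, for instance by increasing a different function. Within a broad class, we show that none does. Every estimator other than maximum likelihood has a periodic orbit on some missing-data problem.

### 1.2. Motivating example

Let $\sigma(t)=1/(1+e^{-t})$. Displays have one feature $\phi\in\{-2,0,1\}$ and true values $V^*_\phi=\sigma(\phi\log2)$, which are $1/5$, $1/2$ and $2/3$. Users of class 1 see only display $0$ and convert with probability $1/2$. Users of class 2 see displays $-2$ and $1$ and convert with probability $1/5+2/3$. The bidder has unlimited data and fits a logistic regression with an intercept. The model is correct, and the true parameter is a fixed point of FiPLA.

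The Jacobian at this fixed point is $I-J^{-1}(c_1m_1g_1^\top+c_2m_2g_2^\top)$, where $J$ is the logistic information matrix and $c_1,c_2>0$. The vectors $m_u$ and $g_u$ are the sums of $V^*_\phi\,(1,\phi)$ and $V^*_\phi(1-V^*_\phi)\,(1,\phi)$ over the displays of class $u$:
$$m_1=(\tfrac12,0),\quad m_2=(\tfrac{13}{15},\tfrac4{15}),\quad g_1=(\tfrac14,0),\quad g_2=(\tfrac{86}{225},-\tfrac{22}{225}).$$
Since $\det(m_1,m_2)\det(g_1,g_2)<0$, the Jacobian has an eigenvalue larger than one. The truth is unstable, whatever the frequencies of the two classes.

### 1.3. Contribution

**A characterization.** Theorem 1 shows that Poisson maximum likelihood is necessary and sufficient for the absence of cycles. The learner is not assumed to be linear, parametric, or the minimizer of any loss.

**Arbitrary dynamics.** Theorem 2 shows that an arbitrarily small departure from Poisson maximum likelihood lets the data drive the valuations along any vector field. Theorem 3 proves the analogous statement for correctly specified logistic regression.

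**A repair.** Proposition 1 restores the ascent property for any model trained with the log loss.

**Agenda.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 state the results. Appendix A breaks Theorem 1 into its components, and Appendix B contains the proofs.

## 2. Related Work

With the tabular learner, FiPLA is the iteration of Richardson (1972), Lucy (1974) and Shepp and Vardi (1982). Sufficient conditions for the convergence of EM with a likelihood M-step are given by Wu (1983), Csiszár and Tusnády (1984) and Vaida (2005). The sufficiency part of Theorem 1 belongs to this line of work, and its proof uses the Łojasiewicz argument of Attouch and Bolte (2009). The new part is necessity.

With a linear smoother, FiPLA is the EMS algorithm of Silverman et al. (1990). EMS has fixed points and converges for large bandwidths; see Fan, Stafford and Brown (2011) and the survey in Crucinio, Doucet and Johansen (2020). Eggermont and LaRiccia (1995) and Levine, Hunter and Chauveau (2011) modify the smoothing step so that an objective increases. Modrzyk et al. (2026) obtain such a guarantee with specially structured neural denoisers. Elashoff and Ryan (2004) replace the M-step by estimating equations. These works study particular substitutes for the M-step, while we characterize the admissible ones.

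Reehorst and Schniter (2019) observe that a denoiser with an asymmetric Jacobian does not come from a regularizer. The obstruction in Definition 3 is similar. We show that it forces actual cycles, and that its absence forces exact likelihood maximization.

Cycles created by non-gradient terms are classical in population genetics (Akin 1979, Hofbauer 1985). Smale (1976) and Andrade, Frongillo and Piliouras (2021) embed arbitrary dynamics in competing species and in matrix games. Our embeddings use the standard separation of slow and fast variables (Fenichel 1979). The difficulty here is that the learner is given and only the data can be chosen.

Other approaches to aggregate labels minimize a single objective and have no relabeling loop (Zhang et al. 2020, Applebaum et al. 2026).

## 3. The Learner Selection Problem

### 3.1. Model and notations

Products, quotients and scalar functions of vectors are taken coordinatewise. We write $a\cdot b$ for the inner product, $\mathbf 1$ for the vector of ones, and $|y|=\mathbf 1\cdot y$ for a positive vector $y$.

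**Data.** Let $\mathcal X$ be a finite set of display types. A *dataset* is a finite set of user classes. Class $u$ has a nonzero vector of display counts $a_u\in\mathbb N^{\mathcal X}$, a real frequency $w_u>0$ and a mean reward $r_u\ge0$. Its total reward is $R_u=w_ur_u$. The *exposure* $\pi=\sum_uw_ua_u$ is assumed positive.

**Attribution.** Given a valuation $V\in\mathbb R_{>0}^{\mathcal X}$, the vector of total labels attributed to the display types is
$$A(V)=\sum_uR_u\,\mu_u(V),\qquad \mu_u(V)=\frac{a_uV}{a_u\cdot V}.\tag{1}$$
Up to normalization, the criterion that BDH monitor is
$$G(V)=\sum_uR_u\log(a_u\cdot V)-\pi\cdot V.$$

The proportional rule is the only natural choice. Suppose that a user converts with probability $a\cdot V$. Nonnegative labels that sum to the reward must vanish when there is no conversion. They are therefore unbiased for $V$ only if a conversion is split as in (1). What remains to be chosen is the learner.

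**Definition 1 (ideal data).** A dataset is *anchored* if every display type appears alone in some class with positive reward. It is *ideal* if, in addition, some valuation $V^*$ satisfies $r_u=a_u\cdot V^*$ for all $u$.

On an ideal dataset, $V^*$ is the only additive valuation and the only maximizer of $G$.

### 3.2. Learners

Fix $n$ display types and their exposure $\pi$. A *learner* is a map $L:\mathbb R_{>0}^n\to\mathbb R_{>0}^n$ from total labels to valuations. Smoothers, and models trained with the squared, logarithmic or Poisson loss, depend on the labels only through these totals.

**Assumption 1.** The learner is locally Lipschitz. It is scale equivariant: $L(ty)=tL(y)$ for $t>0$. It is calibrated: $\pi\cdot L(y)=|y|$.

Equivariance says that the currency does not matter. Calibration says that total predicted value equals total label, and it can be enforced by rescaling the output.

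A bidder may train its learner on several *segments*, such as publishers or devices. A dataset with $m$ segments has $\mathcal X=\{1,\dots,m\}\times\{1,\dots,n\}$ and exposure $\pi$ on each segment. Users may visit several segments, and $L$ is applied to each segment separately. In EM terms, the segments are the components of a mixture. A *run* of FiPLA from positive initial labels $Y^0$ is
$$V^k=L(Y^k),\qquad Y^{k+1}=A(V^k).$$

**Definition 2 (Poisson learner).** $L$ is a *Poisson learner* if there is a set $\mathcal V\subseteq\mathbb R^n_{>0}$ such that, for every $y$,
$$L(y)\in\arg\max_{V\in\mathcal V}\ \{y\cdot\log V-\pi\cdot V\}.$$

Examples are the tabular learner, averages over a fixed partition, Poisson regression with an intercept, and isotonic regression (Robertson, Wright and Dykstra 1988). A Poisson learner reproduces its own predictions: $L(\pi L(y))=L(y)$. Hence a smoother $L(y)=Sy/\pi$, with $S$ column stochastic, can be a Poisson learner only if $S^2=S$.

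## 4. The Poisson Dichotomy

### 4.1. A characterization

**Theorem 1.** Under Assumption 1, the following are equivalent. Datasets may have any number of segments.

1. $L$ is a Poisson learner.
2. Every run on every anchored dataset satisfies $V^{k+1}-V^k\to0$.
3. No ideal dataset has a nonconstant periodic run.

If $L$ is real analytic, they are also equivalent to:

4. Every run on every anchored dataset converges.

Several segments are needed for such a statement. The map $A$ is 2-Lipschitz in Hilbert's projective metric, so on a single segment any smoother that contracts this metric by a factor below $1/2$ makes FiPLA converge.

### 4.2. Arbitrary dynamics

Where $L$ is differentiable, its *elasticity matrix* is
$$Q_{ij}(y)=\frac{y_j}{L_i(y)}\frac{\partial L_i}{\partial y_j}(y).$$
Equivariance gives $Q\mathbf 1=\mathbf 1$. We write $\rho(Q)$ for the spectral radius.

**Definition 3 (defective point).** A point $y$ is *defective* if $L$ is differentiable at $y$ and $y^\top Q(y)\ne y^\top$.

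Under Assumption 1, every learner that is not Poisson has a defective point (Proposition 2). We now show what one such point allows.

**Definition 4 (tracking).** Let $F:[-C,C]^d\to\mathbb R^d$. A sequence $(X^k)$ *tracks $F$ from $x$ up to $\delta$* if there are $\varepsilon\in(0,\delta]$ and points $x^k$ with $\|x^0-x\|\le\delta$ such that
$$\|X^k-x^k\|\le\delta,\qquad\|x^{k+1}-x^k-\varepsilon F(x^k)\|\le\varepsilon\delta$$
whenever $x^0,\dots,x^k$ lie in the cube.

Thus $X^k$ follows a perturbed Euler scheme for $\dot x=F(x)$, with no limit on the horizon.

**Theorem 2.** Let $L$ satisfy Assumption 1, let $y$ be defective, and let $C>0$ satisfy $\sigma(C)\rho(Q(y))<1$. For every $d$, every continuous $F:[-C,C]^d\to\mathbb R^d$ and every $\delta>0$, there is an ideal dataset with $4d$ segments that has the following property. For each $x\in(-C,C)^d$, there is a nonempty open set of initial labels from which the log ratios
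$$X_i^k=\log\big(V^k_{2i-1,1}/V^k_{2i,1}\big),\qquad i=1,\dots,d,$$
track $F$ from $x$ up to $\delta$.

Some $C>0$ is admissible as soon as $\rho(Q(y))<2$. For two broad families of learners, every $C$ is admissible.

**Corollary 1.** Let $L$ satisfy Assumption 1 and not be a Poisson learner. Suppose that one of the following holds:

- (a) raising labels never lowers a prediction;
- (b) $L$ is real analytic and $\rho(Q)\le1$ at some point.

Case (b) includes every analytic learner that reproduces its own predictions. In both cases, the conclusion of Theorem 2 holds for every $C$. In particular, for every $B>1$ there are an ideal dataset with eight segments and an open set of initial labels from which the ratio between the valuations of two fixed displays is infinitely often above $B$ and infinitely often below $1/B$.

Other choices of $F$ give any number of separate trapping regions, so that the outcome depends on the initialization.

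**Remark (initialization).** Last touch initialization does not help. Given a run, split each class according to its last display, with frequencies proportional to $\mu_u(V^0)$. This leaves $A$ unchanged, and the last touch labels are then exactly $Y^1$.

**Remark (damping).** The dataset of Theorem 2 also works for the update $Y^{k+1}=(1-\tau)Y^k+\tau A(V^k)$, for every $\tau\in(0,1]$. See the end of Appendix B.5.

**Remark (least squares).** The proof of Theorem 2 uses $L$ only near the ray through $y$. It therefore covers least squares on an intercept and a feature taking at least three values. Let $V$ be positive, affine in the feature and nonconstant. Then $1/V$ is not affine, so there is a small $e$ orthogonal to affine functions with $e\cdot(1/V)\neq0$. The point $y=\pi V+e$ is defective, because $y^\top(Q-I)(\pi/y)=e\cdot(1/V)$. Moreover, $Q(y)$ tends to a projection as $e\to0$.

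## 5. Logistic Regression

Logistic regression is not scale equivariant, so it needs a separate argument. Let display types be feature vectors $\phi\in\mathbb Z^d$. Given labels $Y$, the learner returns $V_\phi=\sigma(\theta_0+\theta\cdot\phi)$ with parameters maximizing
$$Y\cdot\log V+(\pi-Y)\cdot\log(1-V).\tag{2}$$
There is one model, and there are no segments.

### 5.1. Arbitrary dynamics with a correct model

**Theorem 3.** Let $F:\mathbb R^d\to\mathbb R^d$ be smooth with $F(0)=0$, and let $C,\delta>0$. There is an ideal dataset with true valuation $V^*_\phi=\sigma(\theta_0^*+\theta^*\cdot\phi)\le\delta$ that has the following property. For each $x\in(-C,C)^d$, there is a nonempty open set of initial labels from which the estimation error $\theta^k-\theta^*$ tracks $F$ on $[-C,C]^d$ from $x$ up to $\delta$. This remains true with any sufficiently small ridge penalty on $\theta$.

The condition $F(0)=0$ cannot be removed, since the truth is a fixed point. The bound $V^*\le\delta$ shows that the phenomenon persists for small display values, where the logistic and Poisson losses are close.

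### 5.2. A repair

In (2), a display with label $y$ counts as a positive example of weight $y$ and a negative example of weight $1-y$. It suffices to replace the second weight by $1-V$, where $V$ is the display's current predicted value.

**Proposition 1.** Fix a dataset, a class of valuations with values in $(0,1)$, and a penalty $\Omega\ge0$. Given $V$ in the class, let $V'$ be any member that scores at least as well as $V$ on
$$U\mapsto A(V)\cdot\log U+\big(\pi(1-V)\big)\cdot\log(1-U)-\Omega(U).$$
Then, for some $c>0$ depending only on the dataset,
$$G(V')-\Omega(V')\ge G(V)-\Omega(V)+c\|A(V')-A(V)\|^2.$$

Since $G$ is bounded above, the label increments are square summable and the labels cannot cycle. This is a standard minorization argument, and it requires neither convexity nor exact training.

## 6. Conclusion

Unbiasedness determines the attribution rule and, under Assumption 1, the absence of cycles determines the training loss. The bidder remains free to choose the model class.

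These are worst-case results. Apart from the example of Section 1.2, the constructions may need long user histories, and they do not say how often real logs are affected. The periodic runs of Theorem 1 may be unstable, and we do not know whether the spectral condition in Theorem 2 can be dropped. Discontinuous learners, such as greedily grown trees, are outside the characterization.

## References

Akin E (1979) *The Geometry of Population Genetics*. Springer.

Andrade G, Frongillo R, Piliouras G (2021) Learning in matrix games can be arbitrarily complex. *COLT*.

Applebaum L, Busa-Fekete R, Chen A, Gentile C, Koren T, Mokhtari A (2026) Statistical learning from attribution sets. arXiv:2602.06276.

Attouch H, Bolte J (2009) On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Programming* 116.

Bompaire M, Désir A, Heymann B (2020) Fixed point label attribution for real-time bidding. arXiv preprint.

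Crucinio F, Doucet A, Johansen A (2020) A particle method for solving Fredholm equations of the first kind. arXiv:2009.09974.

Csiszár I, Tusnády G (1984) Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1.

Dempster A, Laird N, Rubin D (1977) Maximum likelihood from incomplete data via the EM algorithm. *J. Royal Statist. Soc. B* 39.

Eggermont P, LaRiccia V (1995) Maximum smoothed likelihood density estimation for inverse problems. *Ann. Statist.* 23.

Elashoff M, Ryan L (2004) An EM algorithm for estimating equations. *J. Comput. Graph. Statist.* 13.

Fan CPS, Stafford J, Brown P (2011) Local-EM and the EMS algorithm. *J. Comput. Graph. Statist.* 20.

Fenichel N (1979) Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31.

Hofbauer J (1985) The selection mutation equation. *J. Math. Biol.* 23.

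Levine M, Hunter D, Chauveau D (2011) Maximum smoothed likelihood for multivariate mixtures. *Biometrika* 98.

Lucy L (1974) An iterative technique for the rectification of observed distributions. *Astron. J.* 79.

Modrzyk T, Etxebeste A, Bretin E, Maxim V (2026) A convergent plug-and-play majorization-minimization algorithm for Poisson inverse problems. arXiv:2603.24156.

Reehorst E, Schniter P (2019) Regularization by denoising: clarifications and new interpretations. *IEEE Trans. Comput. Imaging* 5.

Richardson W (1972) Bayesian-based iterative method of image restoration. *J. Opt. Soc. Amer.* 62.

Robertson T, Wright F, Dykstra R (1988) *Order Restricted Statistical Inference*. Wiley.

Shepp L, Vardi Y (1982) Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imaging* 1.

Silverman B, Jones M, Wilson J, Nychka D (1990) A smoothed EM approach to indirect estimation problems. *J. Royal Statist. Soc. B* 52.

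Smale S (1976) On the differential equations of species in competition. *J. Math. Biol.* 3.

Vaida F (2005) Parameter convergence for EM and MM algorithms. *Statistica Sinica* 15.

Wu CFJ (1983) On the convergence properties of the EM algorithm. *Ann. Statist.* 11.

Zhang Y, Charoenphakdee N, Wu Z, Sugiyama M (2020) Learning from aggregate observations. arXiv:2004.06316.

# Appendix

## A. Theoretical grounding for the dichotomy

### A.1. From designs to datasets

A *design* is a finite list of nonzero real vectors $a_u\ge0$ with total rewards $R_u>0$. It defines a map $A$ through (1). The next lemma lets us ignore exposures and additivity in the constructions.

**Lemma 1.** Fix a positive exposure vector. If the vectors of a design are rational and include all unit vectors, then its map $A$ is the map of an ideal dataset with that exposure. Consequently, the map of any design can be approximated uniformly on compact sets by maps of such datasets.

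### A.2. The components of Theorem 1

The following three propositions hold under Assumption 1.

**Proposition 2.** If $L$ has no defective point, then it is a Poisson learner.

**Proposition 3.** If $L$ has a defective point, then some ideal dataset has a nonconstant periodic run.

**Proposition 4.** If $L$ is a Poisson learner, then every run on an anchored dataset satisfies $V^{k+1}-V^k\to0$. If $L$ is also real analytic, the run converges.

In Theorem 1, the implications $4\Rightarrow2\Rightarrow3$ are immediate. Propositions 2 and 3 give $3\Rightarrow1$. Proposition 4 gives $1\Rightarrow2$ and, in the analytic case, $1\Rightarrow4$.

### A.3. Notation at a defective point

When a defective point $y$ is fixed, we scale it so that $|y|=1$ and set
$$v=L(y),\qquad Q=Q(y),\qquad P=I-\mathbf 1y^\top,\qquad H=\{\xi:y\cdot\xi=0\}.$$
Thus $P$ projects onto $H$ along $\mathbf 1$. In logarithmic coordinates the learner is $\ell(l)=\log(L(ye^l)/v)$. This map is continuous, and
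$$\ell(l+t\mathbf 1)=\ell(l)+t\mathbf 1,\qquad\ell(l)=Ql+o(\|l\|).\tag{3}$$

## B. Proofs

### B.1. Proof of Lemma 1

Rescaling $a_u$ does not change $\mu_u$, so we may take the $a_u$ to be integer vectors. Define $G$ from the design and the prescribed exposure $\pi$. Because all unit vectors are present, $G$ tends to $-\infty$ at the boundary of the orthant, as it does at infinity. It therefore has a positive maximizer $V^*$, and
$$\sum_u\frac{R_u}{a_u\cdot V^*}\,a_u=\pi.$$
Set $r_u=a_u\cdot V^*$ and $w_u=R_u/r_u$. This dataset is ideal, has exposure $\pi$, and has the same map $A$.

For the second claim, round the $a_u$ and add the unit vectors with very small rewards. ∎

### B.2. Proof of Proposition 2

We apply the method of characteristics to an equation of eikonal type. By calibration, $p(y)=\pi L(y)/|y|$ is a probability vector. Define
$$E(y)=y\cdot\log(p(y)/\pi),\qquad \Lambda(q)=q\cdot\log(q/\pi).$$
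The function $E$ is locally Lipschitz and homogeneous of degree one. By Rademacher's theorem, $L$ is differentiable almost everywhere. At such points,
$$\partial_jE=\log(p_j/\pi_j)+(y^\top Q)_j/y_j-1=\log(p_j/\pi_j).$$
The right side is continuous, so $E$ is $C^1$ and $\nabla E=\log(p/\pi)$ everywhere. Gibbs' inequality then gives
$$q\cdot\nabla E(y)\le\Lambda(q)\quad\text{for all $y$ and all probability vectors $q$}.\tag{4}$$

Fix $y$. By Peano's theorem, the equation $\dot z=p(z)$ with $z(0)=y$ has a solution. It exists for all $t\ge0$, since its coordinates increase at bounded speed. Write $z(T)=y+T\bar p$, where $\bar p$ is the average of $p(z(t))$ over $[0,T]$. Integrating $\nabla E$ along the solution, and then along the straight segment using (4), gives
$$\int_0^T\Lambda\big(p(z(t))\big)\,dt=E(z(T))-E(y)\le T\Lambda(\bar p).$$
Since $\Lambda$ is strictly convex, $p(z(t))$ is constant. With $q=p(y)$, we obtain $p(y+tq)=q$ for all $t\ge0$. Scale invariance and continuity give $p(q)=q$.

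Now let $z$ be any positive vector and set
$$f(t)=E(z+tq)-(z+tq)\cdot\log(q/\pi).$$
By (4), $f$ is nonincreasing. Since $p(q)=q$,
$$f(t)=t\big[E(q+z/t)-E(q)-\nabla E(q)\cdot z/t\big]\longrightarrow0\quad\text{as }t\to\infty.$$
Hence $f(0)\ge0$, that is, $z\cdot\log(L(z)/|z|)\ge z\cdot\log(L(y)/|y|)$. Using calibration,
$$\big[z\cdot\log L(z)-\pi\cdot L(z)\big]-\big[z\cdot\log L(y)-\pi\cdot L(y)\big]\ge|z|\log\frac{|z|}{|y|}-|z|+|y|\ge0.$$
So $L$ is a Poisson learner, with $\mathcal V$ equal to its range. ∎

### B.3. Proof of Proposition 3

We place the segments on a ring and construct a wave that advances by one segment per iteration. On $\mathbb C^n$, let $\langle f,g\rangle=\sum_jy_j\bar f_jg_j$.

**Step 1: the design.** Let $q\ge3$ be a large integer and $\zeta=e^{2\pi i/q}$ a primitive $q$th root of unity. Choose $\beta\in(0,1/q)$ such that no number $\zeta^p/(1-\beta)$ is an eigenvalue of $Q$ or $PQ$. This excludes finitely many values of $\beta$.

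Index the segments by $s\in\mathbb Z_q$. For $\chi\in\mathbb C^n$ with $\|\chi\|_\infty<1$, the design consists of:

- each unit vector $(s,j)$, with reward $\beta y_j$;
- for each $k\in\mathbb Z_q$, the vector $a^k(\chi)$ equal to $(y/v)\big(1+\operatorname{Re}(\zeta^{s+k}\chi)\big)$ on segment $s$, with reward $1-\beta$.

Write valuations as $ve^{u_s}$ and labels as $ye^{l_s}$. Attribution becomes the map $l=\alpha_\chi(u)$ given by
$$e^{l_s}=\beta\mathbf 1+(1-\beta)\,e^{u_s}\sum_k\frac{1+\operatorname{Re}(\zeta^{s+k}\chi)}{\sum_ty\cdot\big[(1+\operatorname{Re}(\zeta^{t+k}\chi))e^{u_t}\big]}.$$
It commutes with the shift $(Sl)_s=l_{s+1}$, and $\alpha_\chi(0)=0$.

Let $K_\chi$ be its derivative at $0$. We have
$$\frac1q\sum_k\big(1+\operatorname{Re}\zeta^{s+k}\chi_i\big)\big(1+\operatorname{Re}\zeta^{t+k}\chi_j\big)=1+\tfrac12\operatorname{Re}(\zeta^{s-t}\chi_i\bar\chi_j).$$
It follows that $K_\chi/(1-\beta)$ preserves each Fourier mode $u_s=\zeta^{ps}\hat u$. It acts as $P$ for $p=0$, as $I-\frac14\chi\langle\chi,\cdot\rangle$ for $p=1$, as the conjugate operator for $p=-1$, and as $I$ otherwise.

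**Step 2: a wave for the linearized map.** For $l\in\mathbb R^{qn}$, let
$$\Phi_0(l,\chi)=K_\chi Ql-Sl,$$
where $Q$ acts on each segment. We find a zero of $\Phi_0$ at which the first Fourier coefficient of $l$ is nonzero and the derivative of $\Phi_0$ is onto.

On the modes $p\ne\pm1$, the map $\Phi_0$ is linear, independent of $\chi$, and invertible by the choice of $\beta$. We set these modes to zero. Mode $-1$ is the conjugate of mode $1$. It remains to find a zero with $f\neq0$ and surjective real derivative of
$$\Psi(f,\chi)=Qf-\lambda f-\tfrac14\chi\langle\chi,Qf\rangle,\qquad f\in\mathbb C^n,\quad\lambda=\frac{\zeta}{1-\beta}.$$

Since $y$ is defective, some real $\psi$ satisfies $y\cdot(Q\psi-\psi)=1$. Take $f=\mathbf 1+t\psi$ with $t\in\mathbb C$, and define
$$D(t,\lambda)=\langle Qf,Qf-\lambda f\rangle=(1-\lambda)+t+O\big(|t|^2+|t||1-\lambda|\big).$$
We have $|1-\lambda|=O(1/q)$. For large $q$, the implicit function theorem gives $t=O(1/q)$ such that $D=1/q$ and the real derivative of $D$ in $t$ is invertible.

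Put $b=Qf-\lambda f$, which is $O(1/q)$, and
$$\chi=2b\big/\sqrt{\langle Qf,b\rangle}=O(q^{-1/2}).\tag{5}$$
Then $\Psi(f,\chi)=0$. For large $q$ we also have $f\ne0$ and $\|\chi\|_\infty<1$.

To check surjectivity, take any $b'$ with $\langle Qf,b'\rangle$ real. Replacing $b$ by $b+\tau b'$ in (5), with $\tau$ small and real and $f$ fixed, gives $\Psi=-\tau b'$. So the range of the derivative contains the real hyperplane $\operatorname{Im}\langle Qf,\cdot\rangle=0$. Moreover, $\operatorname{Im}\langle Qf,\Psi\rangle=\operatorname{Im}D$ identically in $(t,\chi)$. Differentiating this identity at our zero shows that varying $t$ supplies the missing direction.

**Step 3: an exact wave.** By the submersion theorem, there are a closed ball $\mathcal B\subset\mathbb R^{qn}$, centered at $0$ and of radius $r>0$, and a continuous map $\iota$ on $\mathcal B$ with $\Phi_0\circ\iota=\mathrm{id}$. We take $r$ so small that all $(l,\chi)\in\iota(\mathcal B)$ satisfy $Sl\ne l$ and $\|\chi\|_\infty<1$. By (3), we can fix $h>0$ such that
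$$h^{-1}\alpha_\chi(\ell(hl))-Sl$$
is within $r/2$ of $\Phi_0$ on $\iota(\mathcal B)$.

We next make the design rational. On $\iota(\mathcal B)$, the vector $a^0(\chi)$ ranges over a compact set of positive vectors. Cover this set by small balls with rational centers, and take a continuous partition of unity subordinate to the cover. Distribute the reward of $a^0(\chi)$ among the centers according to this partition, and do the same for the shifted vectors with the shifted centers.

The resulting map $\tilde\alpha_\chi(u)$ is jointly continuous and commutes with $S$. If the balls are small enough,
$$\Phi(l,\chi)=h^{-1}\tilde\alpha_\chi(\ell(hl))-Sl$$
is within $r$ of $\Phi_0$ on $\iota(\mathcal B)$. The continuous map $z\mapsto z-\Phi(\iota(z))$ then sends $\mathcal B$ into itself. Brouwer's theorem gives a zero $(l,\chi)\in\iota(\mathcal B)$ of $\Phi$.

The FiPLA map $\tilde\alpha_\chi\circ\ell$ sends $hl$ to $S(hl)$ and commutes with $S$. The run from $hl$ is therefore $S^k(hl)$, which is periodic and nonconstant. Lemma 1 provides the ideal dataset. ∎

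### B.4. Proofs of Propositions 1 and 4

For any $V$ and $V'$,
$$\log\frac{a_u\cdot V'}{a_u\cdot V}=\mu_u(V)\cdot\log\frac{V'}V+\mathrm{KL}\big(\mu_u(V)\,\|\,\mu_u(V')\big).$$
Summing over $u$ and using Pinsker's inequality, we obtain $c>0$ such that
$$G(V')-G(V)\ge A(V)\cdot\log\frac{V'}V-\pi\cdot(V'-V)+c\|A(V')-A(V)\|^2.\tag{6}$$
Proposition 1 follows from (6) and the inequality $(1-V)\log\frac{1-V'}{1-V}\le V-V'$.

For Proposition 4, let $s_k=\|Y^{k+1}-Y^k\|$ and $W=G\circ L$. Definition 2, applied on each segment, and (6) give
$$W(Y^{k+1})-W(Y^k)\ge c\,s_{k+1}^2.\tag{7}$$
Since $G$ is bounded above, $s_k\to0$. On an anchored dataset the labels stay in a compact subset of the open orthant, on which $L$ is Lipschitz. Hence $V^{k+1}-V^k\to0$.

Suppose now that $L$ is analytic. The function $Y\mapsto Y^k\cdot\log L(Y)-\pi\cdot L(Y)$ is maximal at $Y^k$, so $DL(Y^k)^\top(Y^k/V^k-\pi)=0$. Therefore
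$$\nabla W(Y^k)=DL(Y^k)^\top\big((Y^{k+1}-Y^k)/V^k\big)=O(s_k).$$

Let $W^*=\lim W(Y^k)$ and $\Delta_k=W^*-W(Y^k)$. If some $\Delta_k$ vanishes, the run is eventually constant by (7). Otherwise we use the Łojasiewicz inequality: if an analytic function $W$ equals $W^*$ on a compact set, then $|W-W^*|^\vartheta=O(\|\nabla W\|)$ near that set for some $\vartheta\in(0,1)$.

Applied to the limit set of the run, it gives $\Delta_k^\vartheta=O(s_k)$. By concavity and (7), there is $c'>0$ such that, for large $k$,
$$\Delta_k^{1-\vartheta}-\Delta_{k+1}^{1-\vartheta}\ge c's_{k+1}^2/s_k\ge c'(2s_{k+1}-s_k).$$
Summing shows that $\sum_ks_k<\infty$, so the run converges. ∎

### B.5. Proof of Theorem 2

Assume $\delta\le1$. Fix $C'>C$ with $\sigma(C')\rho(Q)<1$. The restriction of $PQ$ to $H$ represents the action of $Q$ modulo $\mathbf 1$, so its eigenvalues are eigenvalues of $Q$. We can therefore choose a norm on $H$ such that $\kappa=\sigma(C')\|PQ\|<1$. On products of copies of $H$ we use the maximum of these norms.

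**Step 1: a family of fixed points.** Group consecutive segments into $N=2d$ pairs. In one pair, write the labels as $(ye^{l_+},ye^{l_-})$ and use the coordinates
$$s=y\cdot(l_+-l_-),\qquad\xi_\pm=Pl_\pm,\qquad\nu=\log(\text{total label of the pair}).$$
When $\xi=0$ and $\nu=0$, the labels are $(\sigma(s)y,\sigma(-s)y)$.

For each pair and all types $j,j'$, the base design has a class with reward $y_jy_{j'}$. Its vector has entry $1/v_j$ at type $j$ of the first segment, entry $1/v_{j'}$ at type $j'$ of the second, and zeros elsewhere. With $u_\pm=\ell(l_\pm)$, the next labels are given by
$$e^{l'_{\pm,j}}=\sum_{j'}y_{j'}\,\sigma(u_{\pm,j}-u_{\mp,j'}).$$
By (3) and the identity $(\log\sigma)'(s)=\sigma(-s)$,
$$l'_\pm=\log\sigma(\pm s)\,\mathbf 1+\sigma(\mp s)\big(Q\xi_\pm-(y\cdot Q\xi_\mp)\mathbf 1\big)+o(\|\xi\|).$$
Hence, uniformly for $|s|\le C'$,
$$s'=s+y\cdot Q(\xi_+-\xi_-)+o(\|\xi\|),\qquad\xi'_\pm=\sigma(\mp s)PQ\xi_\pm+o(\|\xi\|),\qquad\nu'=0.\tag{8}$$

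Define a linear form on $H$ and a corrected coordinate by
$$g(s)=y^\top Q\big(I-\sigma(-s)PQ\big)^{-1},\qquad\hat s=s+g(s)\xi_+-g(-s)\xi_-.$$
Substituting (8) gives $\hat s'=\hat s+o(\|\xi\|)$.

The defect enters through the fact that **$g(s)\neq0$ for every $s$**. Otherwise $y^\top Q$ would vanish on $H$ and be a multiple of $y^\top$. Since $Q\mathbf 1=\mathbf 1$, it would equal $y^\top$.

**Step 2: rare users move the slow coordinates.** From now on, $s\in\mathbb R^N$ collects the coordinates of all pairs. A *probe* is specified by $\gamma\in\mathbb R^N$ and $e=(e_1,\dots,e_N)\in H^N$, with all entries smaller than $1/2$ in absolute value. In pair $i$, its vector is $(y/v)(1+\gamma_i+e_i)$ on the first segment and $y/v$ on the second.

Add finitely many probes to the base design, each with a reward $\varepsilon c$ for its own constant $c>0$. Suppose that $\xi$ and $\nu$ are $O(\varepsilon)$. The predicted value $a\cdot V$ of a probe is then $Z+O(\varepsilon)$, where $Z=N+\gamma\cdot\sigma(s)$.

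Up to $O(\varepsilon^2)$, the probe adds $\varepsilon c(1+\gamma_i+e_i)/Z$ to $l'_{i,+}$ and $\varepsilon c\mathbf 1/Z$ to $l'_{i,-}$. It thus adds $\varepsilon c\gamma_i/Z$ to $s_i'$ and $\varepsilon ce_i/Z$ to $\xi'_{i,+}$, and it leaves $\xi'_{i,-}$ unchanged. Therefore
$$\hat s'=\hat s+\varepsilon f(\hat s)+o(\varepsilon),\tag{9}$$
where $f$ is the sum, with weights $c$, of the fields
$$f_{\gamma,e}(s)_i=\frac{\gamma_i+g(s_i)e_i}{N+\gamma\cdot\sigma(s)}.$$

There is also a constant $C_0$, depending only on the probes and their weights, such that
$$\|\xi'\|\le\kappa\|\xi\|+C_0\varepsilon+o(\varepsilon),\qquad\|\nu'\|_\infty\le C_0\varepsilon+o(\varepsilon).$$
Fix $C_1>C_0/(1-\kappa)$. For small $\varepsilon$, the conditions
$$\|\xi\|<C_1\varepsilon,\qquad\|\nu\|_\infty<C_1\varepsilon\tag{10}$$
are preserved as long as $\hat s\in[-C,C]^N$, and (9) holds uniformly under them.

**Step 3: choosing the probes.** Write $s=(x,z)\in\mathbb R^d\times\mathbb R^d$. A probe that depends on a coordinate through $\gamma$ also pushes that coordinate. We therefore let $z$ hold a copy of $x$, read only the copy, and hold the copy in place with a strong restoring force.

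Choose a small $e^0\in H$ with $g(0)e^0>0$. Choose $\omega\in(0,1/2)$ such that the interval $\mathcal I=\{t:|\sigma(t)-\frac12|\le\omega\}$ lies in $(-C,C)$ and
$$b_0=\min_{t\in\mathcal I}\sigma'(t)\,g(t)e^0>0.$$
Define
$$\Delta_i(s)=\sigma(z_i)-\tfrac12-\omega\big(\sigma(x_i)-\tfrac12\big).$$
If $|\Delta_i|\le\omega/2$, then $z_i\in\mathcal I$. On the set $\{\Delta=0\}$, $x$ is a continuous function of $\sigma(z)$.

*The driving field.* Let $e^1,\dots,e^{n-1}$ be a basis of $H$ made of small vectors. Since $g$ never vanishes,
$$F_i(x)=\sum_r\big(g(x_i)e^r\big)F_{ir}(x),\qquad F_{ir}(x)=\frac{F_i(x)\,g(x_i)e^r}{\sum_{r'}(g(x_i)e^{r'})^2},$$
and each $F_{ir}$ is continuous.

Take $\gamma$ supported on the $z$ coordinates, and take $e$ equal to $\pm e^r$ in pair $i\le d$ and zero elsewhere. The only nonzero $x$ component of $f_{\gamma,e}$ is then the $i$th, and it equals
$$\pm\frac{g(x_i)e^r}{N+\gamma\cdot\sigma(z)}.$$
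The functions $p\mapsto1/(N+\gamma\cdot p)$ span a dense subspace of the continuous functions on $[0,1]^d$, because their derivatives in $\gamma$ at $0$ give all monomials.

Hence some positive combination $f^1$ of these fields has its $x$ part within $\delta/4$ of $F$ on $\{\Delta=0\}$. By continuity, it is within $\delta/2$ of $F$ on $\{\|\Delta\|_\infty\le\eta\}$ for some $\eta\in(0,\omega/2]$. Set
$$M=1+\sup_{[-C,C]^N}\|f^1\|_\infty,\qquad\Gamma=\frac M{b_0\eta}.$$

*The restoring field.* For any $\gamma$ and any small $e$,
$$f_{0,e}(s)_i=\frac{g(s_i)e_i}N,\qquad\lim_{t\downarrow0}\frac{f_{t\gamma,e}(s)_i+f_{-t\gamma,-e}(s)_i}t=-\frac{2\,\big(g(s_i)e_i\big)\,\gamma\cdot\sigma(s)}{N^2},$$
and the limit is uniform on the cube. Each $\Delta_i$ is affine in $\sigma(s)$, and both signs of $e$ are available. So some positive combination $f^2$ is within $\delta/4$ of the field whose $x$ part is zero and whose $z_i$ component is $-\Gamma\,(g(z_i)e^0)\,\Delta_i$.

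We use the probes of $f=f^1+f^2$.

**Step 4: conclusion.** Evaluate $\Delta$ at $\hat s=(\hat x,\hat z)$. Suppose that (10) holds, that $\hat x\in[-C,C]^d$, and that $\|\Delta\|_\infty<\eta$. The field $f$ differs from the exact restoring field by at most $M$ in each coordinate, and $\sigma'\le1/4$. For small $\varepsilon$, (9) therefore gives
$$|\Delta_i'|\le(1-\varepsilon\Gamma b_0)\eta+\varepsilon M/2+o(\varepsilon)=\eta-\varepsilon M/2+o(\varepsilon)<\eta,$$
$$\|\hat x'-\hat x-\varepsilon F(\hat x)\|\le\tfrac34\varepsilon\delta+o(\varepsilon)\le\varepsilon\delta.$$

So (10) and $\|\Delta\|_\infty<\eta$ persist as long as $\hat x$ stays in the cube. These conditions are open, and they can be met with any prescribed value of $\hat x$. By (3), $X^k=\hat x^k+O(\varepsilon)$. This proves tracking for the design.

Finally, Lemma 1 gives an ideal dataset whose attribution map is within $\varepsilon^2$ of that of the design on the relevant compact set. This error is absorbed in the $o(\varepsilon)$ terms. ∎

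*Damping.* Under (10), one iteration moves the labels by $O(\varepsilon)$. A damped iteration thus changes each smooth coordinate by $\tau$ times its undamped change, up to $O(\tau\varepsilon^2)$. The constraints on $\xi$, $\nu$ and $\Delta$ are convex, and the undamped iterate satisfies them with a margin of order $\varepsilon$. The conclusion follows with step $\tau\varepsilon$.

### B.6. Proof of Corollary 1

By Proposition 2, a defective point exists. In case (a), $Q$ is nonnegative and $Q\mathbf 1=\mathbf 1$, so $\rho(Q)=1$.

In case (b), the analytic map $y\mapsto y^\top Q(y)-y^\top$ is not identically zero, so defective points are dense. By continuity of the spectral radius, one of them satisfies $\sigma(C)\rho(Q)<1$. If $L$ reproduces its own predictions, then $\pi L$ is idempotent. At a point of its range, its derivative is a projection similar to $Q$, so $\rho(Q)=1$ there.

For the last claim, take $d=2$, $r=2+\log B$, $C=r+2$ and
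$$F(x)=(-x_2,x_1)+(r-\|x\|)x.$$
Start from $x=(r,0)$. For small $\delta$, the points $x^k$ of Definition 4 remain in the annulus $r-1\le\|x\|\le r+1$, because $F$ points strictly inward on its boundary. Their angle increases by an amount between $\varepsilon/2$ and $2\varepsilon$ at each step. Hence $X_1^k$ is infinitely often above $\log B$ and infinitely often below $-\log B$. ∎

### B.7. Proof of Theorem 3

**Step 1: features and exposures.** Let $\theta^*=6C\,\mathbf 1$ and $K=\theta^*+[-C,C]^d=[5C,7C]^d$. The sets $K$, $2K$ and $\bigcup_{k\ge3}kK$ are at positive distance from one another. Choose $\theta_0^*$ with $(d+1)\sigma(\theta_0^*)<\min(\delta,1/2)$.

The display types are the vectors $\phi\in\{0,-1,\dots,-D\}^d$, where $D$ is chosen below. The zero vector and the $d$ negated unit vectors have exposure $1$. All other types have a small exposure $\eta$. Let $R=\pi\cdot V^*$.

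For $\theta$ near $K$, let $b(\theta)$ be the unique intercept for which $V_\phi(\theta)=\sigma(b(\theta)+\theta\cdot\phi)$ satisfies $\pi\cdot V(\theta)=R$. Put
$$\psi_\phi=\nabla b+\phi,\qquad J=\sum_\phi\pi_\phi V_\phi(1-V_\phi)\psi_\phi\psi_\phi^\top,\qquad\bar\psi=\frac1R\sum_\phi\pi_\phi V_\phi\psi_\phi.$$
These functions are smooth in $(\theta,\eta)$, including at $\eta=0$, where they do not depend on $D$. The matrix $J$ is positive definite. At $\eta=0$ we have $\sigma(b)\le R<1/2$, so $b<0$ on $K$.

**Step 2: the dynamics.** Given vectors $c^1,\dots,c^d$ indexed by display types and a small $\varepsilon>0$, take $2d$ user classes with vectors $a=\pi\pm\sqrt\varepsilon\,c^i$, frequencies $1/(2d)$ and rewards $a\cdot V^*$. The exposure is $\pi$. Define
$$\alpha_i(\theta)=c^i\cdot V(\theta),\qquad h_i(\theta)=\sum_\phi c^i_\phi\log\big(1+e^{b(\theta)+\theta\cdot\phi}\big),$$
so that $\nabla h_i=\sum_\phi c^i_\phi V_\phi\psi_\phi$. With $\alpha_i^*=\alpha_i(\theta^*)$,
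$$A(V)=\frac V{2d}\sum_{i,\pm}(\pi\pm\sqrt\varepsilon c^i)\frac{R\pm\sqrt\varepsilon\alpha_i^*}{R\pm\sqrt\varepsilon\alpha_i}=\pi V+\frac\varepsilon{dR}\sum_i(\alpha_i-\alpha_i^*)\Big(\frac{\alpha_i\pi}R-c^i\Big)V+O(\varepsilon^2).$$

The logistic fit $V'$ is characterized by $\sum_\phi\big(\pi_\phi V'_\phi-A(V)_\phi\big)(1,\phi)=0$. By the implicit function theorem, it depends smoothly on the labels near $\pi V$. The intercept equation gives $\pi\cdot V'=R$, so $V'=V(\theta')$ with $\theta'=\theta+O(\varepsilon)$.

Each coordinate of $\psi_\phi$ is affine in $\phi$, so we also have $\sum_\phi(\pi_\phi V'_\phi-A(V)_\phi)\psi_\phi=0$. Expanding this equation gives, uniformly on $K$,
$$\theta'-\theta=\frac\varepsilon{dR}\,J^{-1}\sum_i(\alpha_i-\alpha_i^*)(\alpha_i\bar\psi-\nabla h_i)+O(\varepsilon^2).\tag{11}$$

**Step 3: $h_i$ and $\alpha_i$ can be prescribed independently.** This step would fail for Poisson regression, where the two functions coincide. Set $\eta=0$, and associate with a vector $c$ the polynomial $p(t)=\sum_\phi c_\phi t^{-\phi}$ on $[0,1]^d$. Since $b<0$, the corresponding functions are
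$$h(\theta)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\,e^{kb(\theta)}p(e^{-k\theta}),\qquad\alpha(\theta)=\sum_{k\ge1}(-1)^{k-1}e^{kb(\theta)}p(e^{-k\theta}).\tag{12}$$
These series define bounded linear maps from $C^1([0,1]^d)$ to $C^1(K)$.

Let $\tilde h$ and $\tilde\alpha$ be any smooth functions near $K$. By the separation in Step 1, there is a smooth function $p$ on $[0,1]^d$ such that, for $\theta\in K$,
$$p(e^{-\theta})=e^{-b}(2\tilde h-\tilde\alpha),\qquad p(e^{-2\theta})=2e^{-2b}(\tilde h-\tilde\alpha),\qquad p(e^{-k\theta})=0\quad(k\ge3).$$
For this $p$, the series (12) equal $\tilde h$ and $\tilde\alpha$. Polynomials are dense in $C^1([0,1]^d)$. So, for $D$ large enough, some vector $c$ makes $(h,\alpha)$ as close as we wish to $(\tilde h,\tilde\alpha)$ in $C^1(K)$.

**Step 4: conclusion.** Take the targets
$$\tilde h_i(\theta)=\theta_i,\qquad\tilde\alpha_i(\theta)=-\tau\big(J(\theta)F(\theta-\theta^*)\big)_i,$$
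where $\tau>0$ and $J$ is evaluated at $\eta=0$. Since $F(0)=0$, we have $\tilde\alpha_i(\theta^*)=0$. With these targets, the leading term of (11) is
$$\frac{\varepsilon\tau}{dR}\Big(F(\theta-\theta^*)+\tau\|JF\|^2J^{-1}\bar\psi\Big).$$

We choose the parameters in order. First take $\tau$ small. Then choose $D$ and the $c^i$ by Step 3. Then take $\eta>0$ small, and finally $\varepsilon$ small, which also makes the user vectors positive. With $\varepsilon'=\varepsilon\tau/(dR)\le\delta$, we obtain
$$\|\theta'-\theta-\varepsilon'F(\theta-\theta^*)\|\le\varepsilon'\delta/2\qquad\text{for all }\theta\in K.$$

It remains to make the dataset ideal. Round the user vectors to rational ones, scale them to integers with the frequencies scaled inversely, and add single-display users with very small frequencies. Keep all rewards equal to $a\cdot V^*$.

These changes, and a sufficiently small ridge penalty on $\theta$, perturb $b$ and the map $\theta\mapsto\theta'$ arbitrarily little on $K$. The intercept equation still holds, so the iterates remain of the form $V(\theta)$, and the last bound holds with $3\delta/4$ in place of $\delta/2$. Starting from the labels $\pi V(\theta^*+x)$, the sequence $\theta^k-\theta^*$ therefore tracks $F$. By continuity of the first iteration, the same is true for all nearby initial labels. ∎
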